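# Sequential Relevance Maximization with Noisy Feedback: The Approximability of Correlated Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A user drawn from a known distribution over $N$ types is shown products from $H$ categories, one at a time. She clicks with a probability that depends on her type and on the category, and she stays for another recommendation with probability $\beta$. Maximizing the expected number of clicks is the Bayesian multi-armed bandit problem with arbitrarily correlated Bernoulli arms and an explicitly listed prior. We determine the best exponent in the approximation factor that polynomial time allows for this problem.

Let $K=\min(N,H)$. A coin toss between two greedy policies attains an $\Omega(1/\sqrt K)$ factor of the optimal payoff for every $\beta$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm attains $K^{-1/2+\epsilon}$. If products have unequal values, the trivial factor $1/K$ cannot be improved to $K^{-1+\epsilon}$, even with noiseless feedback.

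Both impossibility results extend to running time $n^{(\log n)^{1-\epsilon}}$ on instances of size $n$. This time bound is nearly tight for noisy binary relevance matrices, a class that contains our hard instances. For that class we attain an $\Omega(N^{-\epsilon})$ factor in time $n^{O(\log N)}$.

## 1 Introduction

A recommender that meets an unfamiliar user has one session in which to learn her preferences and to act on them. Kamble, Fawaz and Silveira [11] formulated this as a planning problem. In their model the user has a hidden type, a known binary matrix records which categories each type finds relevant, and the session has a geometric length with parameter $\beta$. They gave two greedy policies, with worst-case guarantees $1-\beta$ and $\frac{1-\beta}{1+\beta}$. Both guarantees vanish as sessions become long. Two common features of recommendation also call for a richer model.

- **Noisy feedback:** A user may ignore a relevant product or click on an irrelevant one, at rates that vary between categories. Noise can be absorbed into the type, as noted in [11], but this makes the number of types exponential.
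- **Product values:** Some clicks are worth much more than others. This extension is left open in [11].

With these features, the model becomes the Bayesian bandit problem with correlated arms and a finitely supported prior. For independent arms, the Gittins index gives an optimal policy [6]. We ask how much of the optimal payoff an efficient algorithm can guarantee without independence.

Our main contribution is an answer that is tight in the exponent. It is summarized below, where $K=\min(N,H)$, $n$ is the size of the instance, and $\epsilon>0$ is any constant. The middle column assumes the randomized Exponential Time Hypothesis.

| | Attained in polynomial time | Not attainable in time $n^{(\log n)^{1-\epsilon}}$ | Attained in time $n^{O(\log N)}$ for two-level matrices |
|---|---|---|---|
| Equal values | $\Omega(K^{-1/2})$ | $K^{-1/2+\epsilon}$ | $\Omega(N^{-\epsilon})$ |
| General values | $K^{-1}$ | $K^{-1+\epsilon}$ | $\Omega(N^{-\epsilon})$ |

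A two-level matrix is a binary relevance matrix observed through noise (Definition 2.1). All our hard instances are of this kind. On this class, the attainable factor therefore changes abruptly when the running time reaches about $n^{\log n}$.

The benchmark throughout is the best policy that, like the algorithm, knows the prior but not the user's type. The losses in the middle column are purely computational. They arise because a small set of categories that quickly identifies the user can be hidden inside an explicitly given matrix.

### 1.1 Related work

Optimal or asymptotically optimal policies for correlated arms are known for special priors, such as two arms with two hypotheses [5], independent clusters of arms [18], and means that are linear in one unknown scalar [16]. Constant-factor approximations are known for many constrained problems with independent arms [7]. Thompson sampling has an additive regret bound for every prior [20], but this gives no ratio when the optimal payoff is smaller than that bound. Kwon et al. [12] study how to learn a finitely supported prior from short sessions. They assume a planning oracle, and the implementation they quote takes time exponential in the number of types.

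On the negative side, restless bandits are PSPACE-hard [19], but there the arms have evolving states. The closest earlier results concern active search. Jiang et al. [9] rule out a constant factor when the prior is accessed through conditional probabilities, and [10] proves a polynomial gap for a cost-minimization variant. In our problem the algorithm can read the whole prior. We are not aware of an earlier polynomial inapproximability result for Bayesian bandits in this setting.

Our reduction starts from the projection games of Moshkovitz and Raz [17] and borrows four ideas:

- Grouping variables into blocks of square-root size gives quasi-polynomial lower bounds [1, 15].
- Random subsets of labels detect disagreement between provers, as in reductions to set cover [4].
- Sampling from a product amplifies a gap [2].
- Randomly deleting entries of a large all-ones submatrix produces many distinct rows, as in Manurangsi's work on the VC dimension [14].

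What we need beyond these is a gap of $N^{1-\epsilon}$ against $N^{\epsilon}$ in the number of distinguishable rows. The smaller bound must hold even for adaptive observers with many more queries.

Our analysis of greedy steps adapts the genie argument of [11]. The quasi-polynomial policy combines their farsighted greedy rule with a recursion in the style of [3]. It also uses the distinction between balanced and unbalanced tests that is familiar from decision trees [13].

### 1.2 Structure of the paper

Section 2 defines the problem. Section 3 gives three properties that govern the optimal payoff. Section 4 uses them to obtain the policies and the matching impossibility results, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Model

The user's type $X\in[N]$ is drawn from a known distribution $p$, where $N\ge2$. There are $H$ categories. When a product of category $j$ is shown to a user of type $i$, she clicks with probability $q^i_j\in[0,1]$, independently of the past given her type. A click is observed and earns the value $v_j\ge 0$. After each recommendation she stays with probability $\beta\in(0,1)$, so the mean session length is
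$$T=\frac1{1-\beta}.$$

As is usual for bandits, a category may be shown any number of times. Our impossibility results also hold under the constraint of [11] that each category has finitely many products and none is shown twice.

**Definition 2.1.** The matrix $(q^i_j)$ is *two-level* if each category $j$ has a set $M_j$ of types and numbers $0\le c'_j\le c_j/2$ such that $q^i_j=c_j$ for $i\in M_j$ and $q^i_j=c'_j$ otherwise.

The noiseless matrices of [11] are the case $c_j=1$, $c'_j=0$.

### 2.1 Relevance maximization

A policy $\psi$ chooses the category $j_t$ using the earlier feedback $Y_1,\dots,Y_{t-1}\in\{0,1\}$ and possibly its own randomness. Its payoff is
$$V(\psi)=\sum_i p_iV_i(\psi),\qquad V_i(\psi)=\sum_{t\ge1}\beta^{t-1}E^\psi[v_{j_t}Y_t\mid X=i].$$
Let $V^*=\sup_\psi V(\psi)$. We speak of *relevance maximization* when every $v_j=1$, and of *value maximization* in general. An algorithm *attains the factor* $\alpha$ if its policy has payoff at least $\alpha V^*$ on every instance.

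All input numbers are rational. The size $n$ of an instance is its bit length plus $\lceil T\rceil$. An algorithm, possibly randomized, runs in time $\tau$ if it produces its first $t$ recommendations within $\tau(n+t)$ steps.

The *randomized Exponential Time Hypothesis* (rETH) states that for some $c>0$, no bounded-error algorithm decides satisfiability of 3CNF formulas with $m$ clauses in time $O(2^{cm})$. By the sparsification lemma [8], it makes no difference whether one counts clauses or variables.

We represent beliefs by unnormalized weight vectors $\mu\in\mathbb R_{\ge0}^N$ and write $|\mu|=\sum_i\mu_i$. Products of vectors are coordinatewise. With $q_j=(q^i_j)_i$, showing category $j$ turns $\mu$ into $\mu q_j$ or $\mu(1-q_j)$. Showing the best single category forever earns
$$R(\mu)=T\max_j v_j|\mu q_j|.$$
Grouping the types by their best category gives at most $K=\min(N,H)$ groups, and hence
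$$R(p)\le V^*\le T\sum_i p_i\max_j v_jq^i_j\le K\,R(p).\tag{1}$$
So the factor $1/K$ can be attained without using any feedback.

**Example: A diagonal matrix.** Let the prior be uniform and the values equal. Give each type a *personal* category, on which it always clicks and no other type does. The optimal policy tries these categories in turn. For $T\le N$ its payoff is of order $T^2/N$, which is a constant when $T=\sqrt N$.

**Example: A diagonal matrix with probes.** Now add *probe* categories, each with click probability $s/T$ on a random half of the types, where $s$ is a large constant. Probes contribute at most $s$ to the payoff directly. But $O(\log N)$ of them, each shown $T/s$ times, identify the user, and she stays that long with probability $N^{-O(1/s)}$. At $T=\sqrt N$ the optimal payoff rises to $N^{1/2-O(1/s)}$.

Our hard instances behave like one of these two examples, and it is difficult to tell which.

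## 3 Characteristics of the optimal payoff

In Sections 3.1 and 3.2 all values equal 1. We write $m_i=\max_jq^i_j$.

### 3.1 Property 1: If clicks are rare, aim for the first one

The *naive greedy* policy always shows a category with the highest posterior click probability. Let $V_{NG}$ be its payoff.

**Lemma 3.1.** *For every policy $\psi$ and every $r\ge0$,*
$$\sum_{i:\;m_iT\le r}p_iV_i(\psi)\le 2(1+r)V_{NG}.$$

Until the first click, a deterministic policy follows a fixed sequence of categories. The greedy sequence is within a factor 2 of the best one at obtaining that click. For the types in the sum, everything after it is worth at most $r$.

### 3.2 Property 2: If clicks are frequent, the prior is not needed

The *empirical greedy* policy on a set of categories shows one that maximizes the index $(1+y_j)/(1+t_j)$. Here category $j$ has so far been shown $t_j$ times and clicked $y_j$ times.

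**Lemma 3.2.** *Run empirical greedy on at most $k$ categories, one of which has $q^i_j=m_i$. If $m_iT\ge4k$, then its payoff on type $i$ is at least $m_iT/12$.*

### 3.3 Property 3: Informative categories can be hidden

The next lemma is our main technical result. A *decision tree* for a binary matrix adaptively reads entries of an unknown row. A leaf is *occupied* if some row reaches it.

**Lemma 3.3.** *Fix a power of two $s\ge4$ and put $\xi=(70+2\log_2s)/s$. There is a randomized algorithm that maps a 3CNF formula with $m$ clauses to a binary matrix $D$ with $N=2^\lambda$ rows and at most $N$ columns. Here $\lambda=m^{1/2+o(1)}$ is a multiple of $s$, and the running time is polynomial in $N$. With probability $1-o(1)$, the following hold.*

*(a) If the formula is satisfiable, there are $64\lambda$ columns and a set $G$ of at least $\frac12N^{1-2/s}$ rows such that, for all distinct $i,i'\in G$, at least $8\lambda$ of these columns have a 1 in row $i$ and a 0 in row $i'$.*

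*(b) If the formula is unsatisfiable, every decision tree of depth at most $6s\lambda$ has at most $N^\xi$ occupied leaves.*

For $T\in\{s,\sqrt N\}$, we turn $D$ into an instance $I(D,T)$ with $\beta=1-1/T$. The types are the rows, with the uniform prior. Each column $j$ becomes a probe with $q^i_j=(s/T)D_{ij}$, and each type also has a personal category. The resulting matrix is two-level and has $N\le H\le2N$, so $K=N$.

Let $P(\psi)$ be the expected discounted number of clicks on personal categories.

**Lemma 3.4.** *Let $m$ be sufficiently large. If $D$ satisfies the conclusion of (a), some policy has $P(\psi)\ge\frac T8N^{-130/s}$, and it collects this amount while showing each category at most $T$ times. If $D$ satisfies the conclusion of (b), every policy has $P(\psi)\le3\lambda T^2N^{\xi-1}$.*

The second statement depends on the noise. A session may show a great many probes, but only $O(\log N)$ of these displays have a chance to produce a click. The policy therefore learns no more from them than a shallow decision tree would.

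## 4 Approximately optimal policies

### 4.1 Policy 1: Mixed Greedy

> **Policy (Mixed Greedy).** Choose one category with the highest click probability for each type. This gives at most $K$ categories. Divide them into at most $k=\lceil\sqrt K\rceil$ groups of size at most $k$.
> - With probability $1/2$, follow naive greedy on all $H$ categories.
> - Otherwise, choose a group uniformly at random and follow empirical greedy on it.

**Theorem 4.1.** *For relevance maximization with arbitrary click probabilities, Mixed Greedy runs in polynomial time and attains the factor*
$$\max\left\{\frac1{24\lceil\sqrt K\rceil},\ \frac{1-\beta}8\right\}.$$

The square root comes from balancing Properties 1 and 2. Naive greedy loses $O(k)$ on the types with $m_iT\le4k$, and guessing the right group loses $O(k)$ on the others.

### 4.2 Matching bounds for all efficient policies

**Theorem 4.2.** *Assume rETH and fix $\epsilon\in(0,1)$. No algorithm running in time $n^{(\log n)^{1-\epsilon}}$ attains the factor $K^{-1/2+\epsilon}$ for relevance maximization. This holds even for two-level matrices with a uniform prior, $N\le H\le2N$ and $1-\beta=N^{-1/2}$.*

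On these instances $N^{-1/2}$, $H^{-1/2}$ and $1-\beta$ have the same order. The exponent in Theorem 4.1 is therefore optimal whether the guarantee is expressed through the number of types, the number of arms or the session length. In particular, once feedback is noisy, no efficient policy improves guarantees of order $1-\beta$, such as those of [11], to $(1-\beta)^{1-\epsilon}$.

With unequal values, the probes can be made worthless and noise is no longer needed.

**Theorem 4.3.** *Assume rETH and fix $\epsilon\in(0,1)$. No algorithm running in time $n^{(\log n)^{1-\epsilon}}$ attains the factor $K^{-1+\epsilon}$ for value maximization. This holds even for noiseless matrices with a uniform prior, values in $\{0,1\}$, and a constant $\beta$ depending only on $\epsilon$.*

By (1), the best polynomial-time guarantee for value maximization is thus essentially that of ignoring all feedback. Both theorems remain true if each category contains only $T$ products, none of which may be repeated.

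### 4.3 Policy 2: Farsighted Search

Slightly more time gives a much better guarantee for two-level matrices.

**Theorem 4.4.** *For every fixed $\epsilon>0$, a deterministic algorithm attains the factor $\Omega(N^{-\epsilon})$ for value maximization on two-level matrices in time $n^{O(\log N)}$. The implied constants depend only on $\epsilon$.*

Consequently, on two-level matrices, Theorems 4.2 and 4.3 cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

To describe the policy, fix a rational $\delta\in(0,1)$ with $\delta\le\epsilon/3$, and let $\Delta(u)=34\lceil\log_2u\rceil/u$. Choose an integer $b\ge2$ so large that
$$\Delta(u)\le\frac12\quad\text{and}\quad u\Delta(u)\left(\frac{\Delta(u)}\delta\right)^{\delta}\le\frac14\qquad\text{for all }u>b.\tag{2}$$
Let $B=\lceil2(2+b^2)/\delta\rceil$. If $T<B$, exhaustive search to depth $O(\log N)$ suffices, so assume $T\ge B$.

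Put $u_j=c_jT$. Call category $j$ *slow* if $u_j\le b$ and *fast* otherwise. Each category has an *experiment* with a binary report, and two associated vectors $e^1_j$ and $e^0_j=1-e^1_j$.

- **Slow category.** Show it $a=\lceil T/B\rceil$ times and report 1 if there is a click. Set $e^1_j=1-(1-q_j)^a$ and $d=1-a/T$.
- **Fast category.** Show it $\lceil32\lceil\log_2u_j\rceil/c_j\rceil$ times and report 1 if the fraction of clicks is at least $3c_j/4$. Let $e^1_j$ be the indicator of $M_j$, and set $\Delta_j=\Delta(u_j)$.

A *plan* is a finite tree of experiments. Each leaf commits to one category for the rest of the session.

Let $\mu$ have support $S$. A fast category $j$ *splits* $\mu$ if $\mu e^0_j$ and $\mu e^1_j$ are both nonzero. Write $\mu_j^-$ for the one with the smaller support and $\mu_j^+$ for the other, breaking ties arbitrarily. The split is *balanced* if the support of $\mu_j^-$ has at least $(\Delta_j/\delta)|S|$ types.

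> **Algorithm 1 (Farsighted Search).** Function $W_h(\mu)$, where $h$ is the remaining number of slow experiments. For a splitting category $j$, abbreviate
> $$F_j=(1-\Delta_j)\big(W_h(\mu^+_j)+W_h(\mu^-_j)\big).$$
> - If $\mu=0$, return 0.
> - If some fast category $j$ gives a balanced split, return $F_j$ for one such $j$.
> - Otherwise return the largest of the following:
>   1. $R(\mu)$.
>   2. If $h\ge1$, the quantity $d\big(W_{h-1}(\mu e^0_j)+W_{h-1}(\mu e^1_j)\big)$ for each slow $j$.
>   3. If some fast category splits $\mu$, the quantity $F_{j^*}$, where $j^*$ maximizes $W_h(\mu^-_j)/\Delta_j$ among splitting categories.

The policy executes the plan found by the call $W_h(p)$ with $h=\lceil B\ln N\rceil$.

A session has room for only $O(\log N)$ slow experiments, so these can be searched exhaustively. Fast experiments are chosen greedily, and each resulting loss is charged to the types that the experiment eliminates. To choose $j^*$, the algorithm looks ahead only on the smaller side of each split, which keeps the running time quasi-polynomial.

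## 5 Discussion and Conclusions

Under rETH, the best polynomial-time approximation exponent for Bayesian bandits with correlated Bernoulli arms is $1/2$. With arbitrary click values it is $1$. Very simple policies attain both exponents. A substantially better guarantee requires either assumptions on the instance or roughly $n^{\log n}$ time.

**General noise:** The polynomial-time results cover arbitrary click probabilities, but Theorem 4.4 covers only two-level matrices. Its proof uses the fact that a frequently clicked category can be read reliably in a small part of the session. This fails when types have distinct but nearly equal click probabilities. We do not know whether the factor $N^{-\epsilon}$ can be attained in quasi-polynomial time in that case.

## 6 Appendix

We use the following Chernoff bounds for a sum $Z$ of independent $[0,1]$-valued variables, with $0<\alpha\le1$.

- If $EZ\le\nu$, then $\Pr(Z\ge(1+\alpha)\nu)\le e^{-\alpha^2\nu/3}$ and $\Pr(Z\ge6\nu)\le2^{-6\nu}$.
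- If $EZ\ge\nu$, then $\Pr(Z\le(1-\alpha)\nu)\le e^{-\alpha^2\nu/2}$.

### 6.1 Proof of Lemma 3.1

Define the best discounted probability of a first click by
$$\Phi(\mu)=\sup_{j_1,j_2,\dots}\ \sum_{t\ge1}\beta^{t-1}\Big|\mu\,q_{j_t}\prod_{l<t}(1-q_{j_l})\Big|.$$
As a supremum of linear functions, $\Phi$ is subadditive. It also satisfies $\Phi(\mu)\le|\mu|$ and $\Phi(\mu)\le T\max_j|\mu q_j|$.

Let $\mu_t$ be the weight vector of naive greedy after $t-1$ displays without a click, and let $g_t=\max_j|\mu_tq_j|$. The three properties above give
$$\Phi(\mu_t)\le Tg_t\qquad\text{and}\qquad\Phi(\mu_t)\le g_t+\Phi(\mu_{t+1}).$$
Averaging with weights $1-\beta$ and $\beta$ yields $\Phi(\mu_t)\le2g_t+\beta\Phi(\mu_{t+1})$. Since $g_t$ is the probability that naive greedy gets its first click at time $t$, iteration gives
$$\Phi(p)\le2\sum_t\beta^{t-1}g_t\le2V_{NG}.$$

It suffices to prove the lemma for a deterministic $\psi$. Let $\tau$ be the time of its first click, with $\beta^\infty=0$. Then $E[\beta^{\tau-1}]\le\Phi(p)$ and
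$$V_i(\psi)\le(1+m_iT)\,E[\beta^{\tau-1}\mid X=i].$$
Multiplying by $p_i$ and summing over the types with $m_iT\le r$ completes the proof. ∎

### 6.2 Proof of Lemma 3.2

Condition on $X=i$, and draw in advance the successive responses to a category with click probability $m_i$. Let $Z_l$ be the number of clicks among the first $l$ of them.

The process $\exp(m_il/2-Z_l)$ is a nonnegative supermartingale, because
$$e^{m_i/2}(1-m_i+m_i/e)\le e^{m_i(1/e-1/2)}\le1.$$
By the maximal inequality, with probability at least $1-e^{-1/2}>1/3$ we have $m_il/2-Z_l\le1/2$ for every $l\ge0$. On this event $1+Z_l\ge(m_i/2)(1+l)$, so the index of this category never falls below $m_i/2$. Hence every category has index at least $m_i/2$ whenever it is shown.

Fix a time $t$ and apply this to the last display of each category up to $t$. The counts after time $t$ then satisfy $1+y_j\ge m_it_j/2$, which also holds for a category never shown. Summing over categories, the number $C_t$ of clicks up to time $t$ is at least $m_it/2-k$. On the event above, the discounted number of clicks is therefore
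$$(1-\beta)\sum_{t\ge1}\beta^{t-1}C_t\ge\frac{m_iT}2-k\ge\frac{m_iT}4.$$
Multiplying by the probability of the event proves the lemma. ∎

### 6.3 Proof of Lemma 3.3

A *projection game* consists of a bipartite graph $(\mathcal L,\mathcal R,\mathcal E)$ without isolated vertices, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,y)$ if $\pi_e$ sends the label of $u$ to the label of $y$. We use the following result.

**Theorem (Moshkovitz and Raz [17]).** *For every constant $\eta>0$, a 3CNF formula with $m$ clauses can be transformed in polynomial time into a projection game with at most $m^{1+o(1)}$ edges and alphabet sizes bounded in terms of $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $\eta$ fraction of the edges.*

Apply this with $\eta=2^{-s}/3$. Implied constants below may depend on $s$, and $m$ is sufficiently large. Set
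$$m'=\max(m,|\mathcal E|),\qquad k=s\lceil\sqrt{m'}\rceil,\qquad\lambda=k\lceil\log_2m'\rceil,\qquad w=64\lambda/k,\qquad N=2^\lambda.$$

**Step 1: Blocks.** Give each $u\in\mathcal L$ the weight $\deg(u)/|\mathcal E|$. Call $u$ *heavy* if its weight exceeds $\eta/(3k)$. There are at most $3k/\eta$ heavy vertices.

Form blocks $\mathcal L_1,\dots,\mathcal L_k\subseteq\mathcal L$. Each block contains every heavy vertex, and contains each other vertex independently with probability $\rho=s\ln(1/\eta)/k$. With probability $1-o(1)$:

(i) Every block has $O(\sqrt{m'})$ vertices.

(ii) The union of any $k/s$ blocks has weight at least $1-2\eta$.

For (i), a block receives more than $2\rho m'$ non-heavy vertices with probability at most $e^{-\rho m'/3}=e^{-\Omega(\sqrt{m'})}$.

For (ii), fix $k/s$ blocks. They miss each non-heavy vertex independently with probability $(1-\rho)^{k/s}\le\eta$. The missed weight, multiplied by $3k/\eta$, is a sum of independent $[0,1]$-valued variables with mean at most $3k$. So the missed weight exceeds $2\eta$ with probability at most $e^{-k}$. A union bound over at most $2^k$ choices proves (ii).

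If the size bound in (i) fails, the algorithm outputs an arbitrary matrix. From now on, fix blocks satisfying (i) and (ii).

**Step 2: Keys and checks.** A *key* of block $g$ is a pair $(g,\sigma)$ with $\sigma:\mathcal L_g\to\Sigma$. By (i), there are $2^{O(\sqrt{m'})}=N^{o(1)}$ keys.

A *random check* consists of the right endpoint $y$ of a uniformly random edge and an independent, uniformly random subset $\Gamma\subseteq\Sigma'$. The key $(g,\sigma)$ *passes* the check if $\pi_e(\sigma(u))\in\Gamma$ for every edge $e=(u,y)$ with $u\in\mathcal L_g$.

*Claim. If the formula is satisfiable, there are $k$ keys, one for each block, that all pass a random check with probability at least $1/2$. If it is unsatisfiable, any set containing keys of at least $k/s$ different blocks passes in its entirety with probability at most $2^{-s}$.*

In the satisfiable case, restrict a satisfying labeling to each block. We call the resulting keys *honest*. They all pass whenever $\Gamma$ contains the label of $y$.

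In the unsatisfiable case, call a left vertex *covered* if some key in the set labels it. Give each covered vertex its label from one such key, and label the other left vertices arbitrarily. For $y\in\mathcal R$, define:

- $a_y$, the largest fraction of edges at $y$ that project to a common label;
- $b_y$, the fraction of edges at $y$ whose left endpoint is not covered;
- $r_y$, the number of distinct labels projected to $y$ from covered vertices.

Labeling each $y$ by plurality shows that $E[a_y]\le\eta$. By (ii), $E[b_y]\le2\eta$. Counting the edges from covered vertices gives $r_ya_y\ge1-b_y$, and so $(1+r_y)(a_y+b_y)\ge1$.

If all the keys pass, then all $r_y$ labels belong to $\Gamma$. The probability of this is at most
$$E[2^{-r_y}]\le E\Big[\frac1{1+r_y}\Big]\le E[a_y+b_y]\le3\eta=2^{-s}.$$
This proves the claim.

**Step 3: The matrix.** The columns are the triples $(g,\sigma,l)$, where $(g,\sigma)$ is a key and $l\in[w]$. There are $N^{o(1)}\le N$ of them. Each of the $N$ rows makes the following independent draws:

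- $\lambda/s$ random checks;
- for every key, a coin with probability $2^{-s}$ of heads;
- for every block $g$, a uniform string $z_g\in\{0,1\}^w$.

The row *holds* a key if that key passes all the row's checks and its coin is heads. The entry in column $(g,\sigma,l)$ is 1 exactly when the row holds $(g,\sigma)$ and $z_g(l)=1$. The construction takes time polynomial in $N$.

**Step 4: Proof of (a).** Let $G$ be the set of rows that hold all the honest keys. Each row belongs to $G$ independently, with probability at least
$$2^{-\lambda/s}\,2^{-sk}\ge N^{-2/s},$$
since $\lambda\ge s^2k$ for large $m$. Thus $|G|\ge\frac12N^{1-2/s}$ with probability $1-o(1)$.

Take the $kw=64\lambda$ columns of the honest keys. On these columns, a row of $G$ equals its string $(z_1,\dots,z_k)$. For any ordered pair of distinct rows, the number of positions at which their strings show $(1,0)$ is binomial with mean $16\lambda$. It is below $8\lambda$ with probability at most $e^{-2\lambda}$. There are fewer than $4^\lambda$ pairs, and $4^\lambda e^{-2\lambda}=o(1)$. This proves (a).

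**Step 5: Proof of (b).** Call a set $J$ of at most $\lambda/s$ keys *saturated* if $|J|=\lambda/s$ or if $J$ contains keys of at least $k/s$ different blocks.

A given row holds all keys of a saturated set with probability at most $(2^{-s})^{\lambda/s}=1/N$. This follows from the coins in the first case and from the claim in the second. Hence the probability that $\lambda^2$ or more rows hold all of $J$ is at most
$$\binom N{\lambda^2}N^{-\lambda^2}\le\frac1{(\lambda^2)!}.$$
There are at most $N^\lambda=2^{\lambda^2}$ saturated sets. So with probability $1-o(1)$,
$$\text{every saturated set is held by fewer than }\lambda^2\text{ rows.}\tag{3}$$

Assume (3), and fix any decision tree of depth at most $6s\lambda$. Follow a row down the tree while maintaining a set $J$ of keys, initially empty. A query to $(g,\sigma,l)$ is a *discovery* if the answer is 1 and $(g,\sigma)\notin J$. At a discovery, add that key to $J$. Stop as soon as $J$ is saturated or a leaf is reached. The row holds every key in $J$.

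The row's *record* consists of:

- the set of depths at which discoveries occurred;
- its strings $z_g$ for the blocks represented in $J$, in order of first appearance, padded with zero strings to a list of length $k/s$.

The record determines the path and the set $J$ up to the stopping point. Indeed, at a recorded depth the answer is 1, and if the block is new, its string is the next one in the list. At any other depth, the answer is the already known bit $z_g(l)$ if the queried key is in $J$, and is 0 if it is not.

The number of possible records is at most
$$2^{wk/s}\sum_{r\le\lambda/s}\binom{6s\lambda}r\le2^{64\lambda/s}(6es^2)^{\lambda/s}.$$
A record that stops at a leaf accounts for one occupied leaf. A record that stops at a saturated set belongs to fewer than $\lambda^2$ rows by (3), so it accounts for fewer than $\lambda^2$ occupied leaves. Since $\lambda^2\le2^{\lambda/s}$ and $6e<2^5$, the number of occupied leaves is at most
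$$2^{(70+2\log_2s)\lambda/s}=N^\xi.\qquad∎$$

### 6.4 Proof of Lemma 3.4

Write $\gamma=s/T$. Both choices of $T$ are powers of two and at least $s$, so $1/\gamma$ is an integer. Also $1/4\le\beta^T\le1/e$.

**Case (a).** Show each of the $64\lambda$ distinguished probes $1/\gamma$ times. Then choose a row of $G$ that has a 1 in every clicked column, if there is one, and show its personal category $T$ times.

Suppose the true type $i$ lies in $G$. Row $i$ is always an eligible choice. A probe with $D_{ij}=1$ receives no click with probability $(1-\gamma)^{1/\gamma}\le1/2$, independently across probes. Each other row of $G$ therefore remains eligible with probability at most $2^{-8\lambda}$. So $i$ is the only eligible row with probability at least $1/2$.

The probing phase has discount $\beta^{64\lambda T/s}\ge N^{-128/s}$. Measured from its own start, the final phase then earns $T(1-\beta^T)\ge T/2$. Hence
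$$P(\psi)\ge\tfrac12N^{-2/s}\cdot\tfrac12\cdot N^{-128/s}\cdot\tfrac T2=\tfrac T8N^{-130/s}.$$

**Case (b).** Declare each time $t$ *active* independently with probability $\gamma$. Let a probe $j$ shown at time $t$ be clicked exactly when $t$ is active and $D_{Xj}=1$. This gives the correct law for the feedback.

The expected number of active times up to $\lambda T$ is $s\lambda$. The number exceeds $6s\lambda$ with probability at most $2^{-6s\lambda}\le1/N$. Fix a set of active times for which it does not, and fix the policy's randomness. Both are independent of $X$.

Consider a modified run of $\lambda T$ steps in which every personal category receives the answer 0. If necessary, extend the policy arbitrarily to impossible histories. This run depends on the type only through the probes shown at active times. It is therefore a decision tree for $D$ of depth at most $6s\lambda$.

The tree has at most $N^\xi$ occupied leaves, and the run for each leaf shows at most $\lambda T$ personal categories. The true and modified runs agree until the user's own personal category is first shown. So at most $\lambda TN^\xi$ types see their personal category by time $\lambda T$.

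Clicks after that time contribute at most $T\beta^{\lambda T}\le T/N$. Altogether,
$$P(\psi)\le T\left(\frac{\lambda TN^\xi}N+\frac1N\right)+\frac TN\le3\lambda T^2N^{\xi-1}.\qquad∎$$

### 6.5 Proof of Theorem 4.1

Let $V_{EG}$ be the payoff of empirical greedy on a uniformly chosen group. For each type, this group contains a best category with probability at least $1/k$. By Lemma 3.2,
$$\sum_{i:\;m_iT>4k}p_im_iT\le12kV_{EG}.$$
No policy earns more than $m_iT$ on type $i$. Applying Lemma 3.1 with $r=4k$ to the remaining types gives
$$V^*\le2(1+4k)V_{NG}+12kV_{EG}\le24k\cdot\frac{V_{NG}+V_{EG}}2.$$
Lemma 3.1 with $r=T$ also gives $V^*\le4TV_{NG}$, which yields the factor $(1-\beta)/8$.

Both greedy rules run in polynomial time. If exact uniform sampling of the group is inconvenient, one may instead choose the group with the largest share of the first displayed sum, and the same bounds hold. ∎

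### 6.6 Proof of Theorems 4.2 and 4.3

Suppose that an algorithm with the stated guarantee exists. Choose $s$ so large that $130/s+\xi<\epsilon$. Given a formula with $m$ clauses, construct $D$ by Lemma 3.3, and assume that the conclusion of that lemma holds.

**For Theorem 4.2,** use $I(D,\sqrt N)$ with all values equal to 1. A probe is clicked with probability at most $s/T$, so probes contribute at most $s$ to any payoff. By Lemma 3.4, an unsatisfiable formula gives
$$V^*\le\Lambda:=s+3\lambda N^\xi.$$
For a satisfiable formula and large $m$, the algorithm earns at least
$$N^{-1/2+\epsilon}\cdot\tfrac18N^{1/2-130/s}\ge4\Lambda.$$

**For Theorem 4.3,** use $I(D,s)$, which is noiseless. Give probes the value 0 and personal categories the value 1. An unsatisfiable formula gives
$$V^*\le\Lambda:=3\lambda s^2N^{\xi-1}.$$
For a satisfiable formula and large $m$, the algorithm earns at least
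$$N^{-1+\epsilon}\cdot\tfrac s8N^{-130/s}\ge4\Lambda.$$

**Deciding the formula.** In both cases $\Lambda\ge1/N$. Simulate the algorithm on $N^4$ independent users for $2\lambda T$ steps each, and average the discounted payoffs.

Truncation loses at most $T/N^2\le\Lambda$. Each sample lies in $[0,\sqrt N]$, so by Hoeffding's inequality the average is within $\Lambda/2$ of its mean with probability $1-o(1)$. Comparing it with $2\Lambda$ decides satisfiability with error probability $o(1)$.

The instance size, the number of simulations and their lengths are all polynomial in $N=2^\lambda$. The total time is therefore
$$2^{O(\lambda^{2-\epsilon})}=2^{m^{1-\epsilon/2+o(1)}},$$
which contradicts rETH.

Finally, restrict each category to $T$ products. This cannot increase the optimum, and it preserves the payoff collected in case (a) of Lemma 3.4. So the same proof applies under that restriction. ∎

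### 6.7 Proof of Theorem 4.4

Let $t^*=\lceil T\ln(2N)\rceil$. By (1), the payoff of any policy after time $t^*$ is at most
$$\beta^{t^*}NR(p)\le R(p)/2\le V^*/2.\tag{4}$$
If $T<B$, backward induction over the histories of length at most $t^*$ takes time $n^{O(\log N)}$ and attains the factor $1/2$.

Assume now that $T\ge B$, and put $x=a/T$. Then $1/B\le x\le2/B\le1/2$ and $(2+b^2)x\le\delta$.

**Step 1: The computed plan earns at least $W_h(p)$.** A slow experiment reports $y$ on type $i$ with probability $e^y_j(i)$. Its discount is $\beta^a\ge1-x=d$.

For a fast experiment, write $\ell=\lceil\log_2u_j\rceil$, and let $\nu\ge32\ell$ be $c_j$ times the number of displays. The expected number of clicks is $\nu$ on $M_j$ and at most $\nu/2$ elsewhere. On every type, the report therefore differs from the indicator of $M_j$ with probability at most $e^{-\nu/32}\le1/u_j$.

The experiment uses at most $33\ell/c_j$ displays, so its discount is at least $1-33\ell/u_j$. The discounted probability of a correct report is thus at least $1-\Delta_j$. All payoffs are nonnegative, so induction over the plan proves the assertion.

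**Step 2: An upper bound on $V^*$.** Define the *ideal value* of a plan at $\mu$ recursively. A leaf committing to $j$ has value $Tv_j|\mu q_j|$. An experiment on $j$ has value $d_j$ times the sum of the values of its two subplans, at $\mu e^0_j$ and $\mu e^1_j$ respectively, where
$$d_j=d\quad\text{for slow }j,\qquad d_j=\frac{u_j}{1+u_j}\quad\text{for fast }j.$$

Let $U(\mu)$ be the supremum over all plans. Let $U_h(\mu)$ be the supremum over plans with at most $h$ slow experiments on each branch. Both are finite, and both are suprema of linear functions with nonnegative coefficients. Hence they are monotone, positively homogeneous and subadditive. Moreover $U\ge R$ and
$$U(\mu e^0_j)+U(\mu e^1_j)\le U(\mu)/d_j.$$

We claim that for every category $j$,
$$U(\mu q_j)+U(\mu(1-q_j))\le\Big(1+\frac{1+\delta}T\Big)U(\mu).\tag{5}$$

If $j$ is fast, then
$$q_j=c_je^1_j+c'_je^0_j,\qquad1-q_j=(1-c_j)+(c_j-c'_j)e^0_j.$$
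The left side of (5) is therefore at most $(1-c_j+c_j/d_j)U(\mu)=(1+1/T)U(\mu)$.

If $j$ is slow, then $aq_j\le bx$ and $aq_j-(aq_j)^2\le e^1_j\le aq_j$ coordinatewise. Thus
$$q_j\le\frac{e^1_j+(bx)^2}a,\qquad1-q_j\le1-\frac1a+\frac{e^0_j}a.$$
Since $1/d\le1+x+2x^2$, the left side of (5) is at most
$$\Big(1+\frac{1/d-1+b^2x^2}a\Big)U(\mu)\le\Big(1+\frac{1+(2+b^2)x}T\Big)U(\mu).$$
This proves (5).

Fix a deterministic policy, and let $\mu_\omega$ be the weight vector after the feedback history $\omega$. Since $\beta(1+(1+\delta)/T)\le e^{\delta/T}$, induction using (5) gives
$$\beta^t\sum_{\omega\in\{0,1\}^t}U(\mu_\omega)\le e^{\delta t/T}U(p).$$
At time $t+1$, history $\omega$ contributes at most $\beta^tR(\mu_\omega)/T\le\beta^tU(\mu_\omega)/T$ to the payoff. Summing over $0\le t<t^*$ and adding the tail (4), we obtain
$$V^*\le(2+\ln(2N))(2N)^\delta\,U(p).\tag{6}$$

For $h=\lceil B\ln N\rceil$ we have $d^h\le1/N$. By (1), the branches of any plan with more than $h$ slow experiments contribute at most $R(p)$ to its ideal value at $p$. Cutting these branches shows that
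$$U(p)\le U_h(p)+R(p)\le2U_h(p).\tag{7}$$

**Step 3: The loss from greedy choices.** We show that for every $h\ge0$ and every $\mu$ with support $S$,
$$U_h(\mu)\le|S|^\delta\,W_h(\mu).\tag{8}$$
The proof is by induction on $h+|S|$. We may assume that $U_h(\mu)>0$. Put $\theta_j=\Delta_j/\delta$.

*Case 1: The algorithm uses a balanced split $j$.* Both parts have support of size at most $(1-\theta_j)|S|$. Subadditivity and induction give
$$U_h(\mu)\le|S|^\delta(1-\theta_j)^\delta\big(W_h(\mu^+_j)+W_h(\mu^-_j)\big).$$
Since $(1-\theta_j)^\delta\le1-\delta\theta_j=1-\Delta_j$, this proves (8).

*Case 2: There is no balanced split.* The value $U_h(\mu)$ is a maximum over finitely many choices at the root of a plan. If the maximizing choice is a leaf, (8) is immediate. If it is a slow experiment, (8) follows by induction, because the algorithm also considers that experiment and supports do not grow.

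Otherwise the maximizing choice is a fast category $j$. It must split $\mu$, since $d_j<1$ and $U_h(\mu)>0$. By monotonicity,
$$U_h(\mu)=d_j\big(U_h(\mu^+_j)+U_h(\mu^-_j)\big)\le d_j\big(U_h(\mu)+U_h(\mu^-_j)\big),$$
so $U_h(\mu)\le u_jU_h(\mu^-_j)$. The split is unbalanced. Using induction, then (2), then the choice of $j^*$, we get
$$U_h(\mu)\le u_j\theta_j^\delta|S|^\delta W_h(\mu^-_j)\le\frac{|S|^\delta}4\cdot\frac{W_h(\mu^-_j)}{\Delta_j}\le\frac{|S|^\delta}4\cdot\frac{W_h(\mu^-_{j^*})}{\Delta_{j^*}}.\tag{9}$$

Because $u\Delta(u)\ge1$, condition (2) also implies $\theta_{j^*}^\delta\le1/4$. Subadditivity and induction applied to the split $j^*$ therefore give
$$U_h(\mu)\le|S|^\delta\Big(W_h(\mu^+_{j^*})+\tfrac14W_h(\mu^-_{j^*})\Big).\tag{10}$$
Add $\Delta_{j^*}$ times (9) to $1-\Delta_{j^*}$ times (10). Since $\Delta_{j^*}\le1/2$,
$$U_h(\mu)\le|S|^\delta\Big((1-\Delta_{j^*})W_h(\mu^+_{j^*})+\tfrac12W_h(\mu^-_{j^*})\Big)\le|S|^\delta F_{j^*}\le|S|^\delta W_h(\mu).$$
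This proves (8).

Combining (6), (7) and (8) with $h=\lceil B\ln N\rceil$ gives
$$V^*\le2(2+\ln(2N))(2N)^\delta N^\delta\,W_h(p)=O(N^\epsilon)\,W_h(p).$$
By Step 1, the policy attains the stated factor.

**Step 4: Running time.** Give a call with $\mu\ne0$ the rank $h+\lfloor\log_2|S|\rfloor$. The calls it makes for slow experiments and for the smaller sides of splits number at most $2H$. Each has lower rank or a zero argument.

There is at most one further call, on the larger side of a split. That call has no higher rank and a strictly smaller support, so a chain of such calls has length at most $N$. By induction, a call of rank $r$ generates at most $(3NH)^{r+1}$ calls.

The initial rank is $O(\log N)$. Every weight vector is obtained from $p$ by deleting coordinates and multiplying by at most $h$ slow-experiment vectors. Every branch of the plan has at most $N+h$ experiments. Since $a\le n$, all the numbers involved have polynomial bit length. The total running time is $n^{O(\log N)}$. ∎
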